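# The Total Width of Parametric Resonance in Networked Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the set of forcing frequencies that destabilize a network of $n$ linear oscillators when $M$ of its edge weights vary sinusoidally with relative amplitude $\epsilon\le 1/2$. Time is scaled so that all natural frequencies are at most $1$. For any symmetric damping matrix with spectrum in $[\zeta,\kappa\zeta]\subset[0,1]$, commuting with the Laplacian or not, we prove that the unstable frequencies in the band $[3/2,3]$ have measure at most a constant times
$$\min\{1,\ \epsilon n\sqrt{\kappa M},\ \epsilon^2M/\zeta\}.$$
Explicit weighted networks attain this order whenever $n\ge CM$ and $C\zeta\sqrt M\le\epsilon\le 1/C$, where $C$ is an absolute constant. Without damping, all unstable frequencies together have measure at most $3\epsilon n\sqrt M$, provided that $\epsilon^2$ does not exceed the lowest nonzero natural frequency.

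## I. Introduction and Problem Formulation

An oscillator whose stiffness varies periodically is unstable in wedge-shaped regions of the frequency–amplitude plane, called Arnold tongues. A network of $n$ oscillators can have about $n^2/2$ tongues of the first order alone. When the frequency of a disturbance is not known in advance, what matters is how much of the frequency axis they occupy together.

We consider the model of Chikmagalur and Bamieh [1] with a damping term added:
$$\ddot\phi+D\dot\phi+\big(L+\epsilon P\cos\omega t\big)\phi=0. \tag{1}$$
Here $L$ is the Laplacian of a connected, undirected, weighted graph on $n$ nodes, and $P$ is the Laplacian of $M\ge1$ of its edges, with the same weights. We assume $0<\epsilon\le1/2$ and choose the unit of time so that
$$0\preceq P\preceq L\preceq I. \tag{2}$$
The damping matrix is real and symmetric, with
$$\zeta I\preceq D\preceq\kappa\zeta I,\qquad \kappa\ge1,\qquad 0\le\kappa\zeta\le1. \tag{3}$$
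When $\zeta=0$ we take $\kappa=1$.

Let $\Omega_1\le\dots\le\Omega_{n-1}$ be the square roots of the nonzero eigenvalues of $L$, with unit eigenvectors $\mathbf v_l$. For $D=0$ and $\epsilon\to0$, the analysis in [1] places the boundaries of an isolated first-order tongue at
$$\omega=\omega_{lm}\pm a_{lm}\epsilon+O(\epsilon^2),\qquad \omega_{lm}=\Omega_l+\Omega_m,\qquad a_{lm}=\frac{|\mathbf v_m^*P\mathbf v_l|}{2\sqrt{\Omega_l\Omega_m}}.$$
On rings these slopes are $O(M/n)$, which suggests that large networks are hard to destabilize. The authors expect damping to lift the tongues away from $\epsilon=0$. Their method extends only to damping that commutes with $L$, and they leave the general case open.

Let $U$ be the open set of $\omega>0$ for which (1) has a Floquet multiplier outside the unit circle, and let $|U|$ be its Lebesgue measure. We address three questions.

- How large can $|U|$ be at a finite amplitude, uniformly over networks?
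- What changes when $D$ is arbitrary?
- How small can $\epsilon$ be when the tongues merge and fill a fixed interval?

We bound all of $U$ in the undamped case. With damping, we bound its part in a band above the natural frequencies. A construction shows that the latter bound has the right order in the parameter range stated in the abstract.

The perturbation theory of individual tongues is classical [2]. So is the fact that unequal damping of two modes can widen their tongue [3], [4]. Interacting resonances are approximated by averaging in [5], and uniformly damped networks with all edges forced are treated in [6]. In [7], a single forcing frequency amplifies every mode of a band, whereas our examples are unstable at every forcing frequency in an interval. For matrix Hill operators, [8] bounds the sum of the squared lengths of the spectral gaps. In such a gap *all* multipliers leave the unit circle, while instability needs only one to do so. We know of no earlier bound that gives the sharp dependence of the unstable measure on $n$, $M$ and the damping.

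Section II treats undamped networks and Section III treats general damping. Section IV constructs the extremal networks, and Section V lists what remains open. The longer proofs are in the Appendix.

### A. Notation

We write $j=\sqrt{-1}$, $|x|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms. For a matrix, $\operatorname{Im}A=(A-A^*)/2j$. The letters $c,C$ denote positive constants that may change from line to line. Note that $P^2\preceq L$ and $\operatorname{rank}P\le M$.

### B. Properties of Floquet Solutions

A Floquet solution of (1) has the form
$$\phi(t)=e^{\gamma t}\sum_{k\in\mathbb Z}x_ke^{j\nu_kt},\qquad \nu_k=\lambda+k\omega,\qquad 0\le\lambda\le\omega,$$
with rapidly decaying $x_k$. A nonzero one with $\gamma>0$ exists exactly when $\omega\in U$. Set $\mu=\omega-\lambda$, $B=2\gamma I+D$ and $Q=\epsilon P/2$. Then (1) becomes
$$\big(L-\nu_k^2+\gamma(\gamma+D)+j\nu_kB\big)x_k+Q(x_{k-1}+x_{k+1})=0. \tag{4}$$
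We use three consequences.

- *Balance.* Multiplying (4) by $x_k^*$, summing, and taking imaginary parts gives a relation of Manley–Rowe type:
$$\sum_k\nu_k\,x_k^*Bx_k=0. \tag{5}$$
- *Conjugation.* Replacing $\phi$ by $\bar\phi$ exchanges $\lambda$ with $\mu$ and replaces $x_k$ by $\bar x_{-1-k}$.
- *Growth.* The energy $E=|\dot\phi|^2+\phi^*L\phi$ satisfies $\dot E\le2\epsilon|\dot\phi||P\phi|\le\epsilon E$. Hence $2\gamma\le\epsilon$.

## II. Undamped Networks

Without damping, a single estimate covers tongues of every order.

**Theorem 1.** *Assume (2), $0<\epsilon\le1/2$ and $D=0$. Then*
$$|U|\le 2.1\,\epsilon n\sqrt{M\,(1+\epsilon^2/\Omega_1)}.$$

No separation of the natural frequencies is required, and tongues may overlap. The bound is of interest for $\epsilon\lesssim1/n$. In that range the term $\epsilon^2/\Omega_1$ matters only if $\Omega_1\lesssim n^{-2}$.

The proof, in Appendix A, makes the forcing period complex. One positive harmonic function bounds a weighted integral of the growth rate, in the manner of the trace formulas of [8]. A second, built from pairs of multipliers, bounds the integral over $U$ of the *reciprocal* of the growth rate. The Cauchy–Schwarz inequality then bounds $|U|$.

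## III. Networks with General Damping

The argument of Section II needs the Hamiltonian structure, which damping destroys. A different argument applies when the forcing is faster than every natural oscillation.

**Theorem 2.** *Fix $\beta\in(1,3/2]$. Assume (2), (3) and $0<\epsilon\le1/2$. There is a constant $C$, depending only on $\beta$, such that*
$$|U\cap[\beta,3]|\le C\min\Big\{1,\ \epsilon n\sqrt{\kappa M},\ \frac{\epsilon^2M}{\zeta}\Big\}, \tag{6}$$
*where the last term is omitted if $\zeta=0$.*

*Moreover, let $C\kappa\epsilon^2M\le y\le1$. Outside a set of measure at most $C\kappa\epsilon^2M/y$, every point of $U\cap[\beta,3]$ lies within $Cy$ of some $\omega_{lm}$.*

The theorem has three consequences in this band.

- The critical frequencies of [1] locate the instabilities, up to the stated exceptional set, even when $D$ and $L$ do not commute.
- Uneven damping raises the undamped bound by a factor of order at most $\sqrt\kappa$.
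- Any positive minimum damping gives a bound independent of the number of nodes.

The proof, in Appendices B and C, has three steps.

1. Reduce (4) to the harmonics $k=0,-1$. By (5), their amplitudes agree within a factor $C\sqrt\kappa$.
2. Show that a growing solution away from the $\omega_{lm}$ forces a certain dissipative resolvent to differ appreciably from its unforced value.
3. Integrate over the frequencies of both harmonics to show that this happens only on a small set.

## IV. Stability Analysis for Networks on the Hypercube

To attain (6) we need about $n^2$ evenly spaced sums $\omega_{lm}$, each with slope of order $\sqrt M/n$. We obtain the sums from two frequency scales with slightly different spacings, as on a vernier. We obtain the slopes from a bent function [12].

### A. Construction

Let $d=2^p\ge2$ and $M=4^r\le d$, where $r\ge0$. Index $\mathbb R^{2d}$ by $\xi=(\xi_0,\dots,\xi_p)\in\{0,1\}^{p+1}$. Let $T_i$ be the permutation matrix that flips bit $i$, and put
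$$\Pi_i=\tfrac12(I-T_i),\qquad X=\sum_{i=1}^p2^{-i}\Pi_i,\qquad S=\Big[\tfrac45I+\tfrac1{100}\Big(X+\Pi_0\big(3I+\tfrac2dX\big)\Big)\Big]^2 .$$
The Walsh functions $(2d)^{-1/2}(-1)^{\chi\cdot\xi}$, $\chi\in\{0,1\}^{p+1}$, diagonalize these matrices. Call them $\mathbf u_l$ when $\chi_0=0$ and $\mathbf u'_m$ when $\chi_0=1$. The corresponding eigenvalues of $S^{1/2}$ are
$$\alpha_l=0.8+\frac{l}{100d},\qquad \alpha'_m=0.83+\frac{(1+2/d)\,m}{100d},\qquad 0\le l,m<d. \tag{7}$$

The absolute row sums of $S-0.64I$ are at most $2(0.8)(0.05)+0.05^2<0.09$. Hence
$$2w:=S_{\xi\xi}-\sum_{\xi'\ne\xi}|S_{\xi\xi'}|$$
lies in $[0.55,0.73]$. It is independent of $\xi$, because $S$ commutes with every $T_i$.

We turn $S$ into a Laplacian by Gremban's double cover [11]. There are $n=4d$ nodes $(\xi,\pm)$, joined as follows.

- If $\xi\neq\xi'$ and $S_{\xi\xi'}<0$, join $(\xi,\pm)$ to $(\xi',\pm)$ with weight $|S_{\xi\xi'}|$.
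- If $\xi\neq\xi'$ and $S_{\xi\xi'}>0$, join $(\xi,\pm)$ to $(\xi',\mp)$ with weight $S_{\xi\xi'}$.
- Join $(\xi,+)$ to $(\xi,-)$ by a *rung* of weight $w$.

On vectors that are odd under exchange of the two layers, $L$ acts as $S$. On even vectors it acts as a Laplacian of norm at most $0.18$. Thus $L\preceq I$. The graph is connected, since otherwise $S$ would split into identical blocks, whereas its eigenvalues are simple by (7).

We force the $M$ rungs at the points
$$\xi_0=\xi_1\xi_2+\dots+\xi_{2r-1}\xi_{2r}\pmod 2,\qquad \xi_i=0\ \text{ for }i>2r.$$
On odd vectors, $P$ is $2w$ times the coordinate projection onto these points. For any bits $\chi_1,\chi_2$,
$$\sum_{\xi_1,\xi_2}(-1)^{\xi_1\xi_2+\chi_1\xi_1+\chi_2\xi_2}=\pm2.$$
It follows that, for all $l,m$,
$$|\mathbf u_l^*P\mathbf u'_m|=\frac{w\sqrt M}{d},\qquad |P\mathbf u_l|^2=|P\mathbf u_m'|^2=\frac{2w^2M}{d}. \tag{8}$$

Finally, take $D=\zeta I$ if $\kappa\le10^4$. Otherwise take $D=\zeta(I+(\kappa-1)\Pi_0)$ on each layer. This is uniform self-damping plus dashpots between nodes that differ only in bit $0$.

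**Theorem 3.** *There are absolute constants $d_0$ and $c_0>0$ with the following property. Let $d\ge d_0$, put $\sigma=\epsilon n\sqrt{\kappa M}$, and suppose that*
$$\sigma\le64,\qquad \zeta\le c_0\,\epsilon^2M/\sigma,$$
*with $\zeta>0$ unless $\kappa=1$. Then the network above satisfies*
$$|U\cap[3/2,3]|\ge\sigma/12800.$$
*If $\sigma=64$, then every $\omega\in[1.636,1.639]$ is unstable.*

The proof is in Appendix D. We have not optimized the constants.

### B. Sharpness of the Upper Bound

**Corollary 4.** *There is an absolute constant $C$ with the following property. Suppose that $n\ge CM$ and $C\zeta\sqrt M\le\epsilon\le1/C$. Consider all systems (1)–(3) with at most $n$ nodes and at most $M$ forced edges. The supremum of $|U\cap[3/2,3]|$ over these systems lies between two positive absolute multiples of*
$$\min\{1,\ \epsilon n\sqrt{\kappa M},\ \epsilon^2M/\zeta\}.$$

*Proof.* The upper bound is Theorem 2. For the lower bound, take $d_0$ to be a power of $2$. Let $M'$ be the largest power of $4$ such that $M'\le M$ and $\sigma_0:=4d_0\epsilon M'^{3/2}\le64$.

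Let $n'$ range over the powers of $2$ in $[4d_0M',n]$, and let $\kappa'$ range over $[1,\kappa]$. The values $\sigma'=\epsilon n'\sqrt{\kappa'M'}$ start at $\sigma_0$, reach at least $\frac12\epsilon n\sqrt{\kappa M'}$, and never jump by more than a factor $2$.

Theorem 3 applies whenever $\sigma'\le\sigma_1:=\min\{64,c_0\epsilon^2M'/\zeta\}$. For $C$ large, the hypotheses give $\sigma_0\le\sigma_1$. We can therefore apply it with
$$\sigma'\ge\max\big\{\sigma_0,\ \tfrac12\min\{\sigma_1,\epsilon n\sqrt{\kappa M'}\}\big\}.$$
If $M'>M/4$, this proves the claim. Otherwise the maximality of $M'$ gives $\sigma_0>8$, which also proves it. ∎

### C. The Effects of Size and Damping

Theorem 3 limits two conclusions that one might draw from first-order theory.

- *Narrow tongues need not leave most of an interval stable.* With one forced edge and no damping, every slope in our network is $O(1/n)$, as on the ring. Yet a fixed interval is entirely unstable at $\epsilon=64/n$. With $M$ of order $n$, an amplitude of order $n^{-3/2}$ suffices. By Theorem 2, no undamped network fills that interval at an amplitude of smaller order.
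- *Damping can enlarge $U$ by an unbounded factor.* Fix one of these networks, with $M=1$. Without damping, $|U|=O(\epsilon)$ by Theorem 1. For every $\epsilon\le64/n$, the choice $\kappa=(64/(\epsilon n))^2$ and $\zeta=c_0\epsilon^2/64$ makes all of $[1.636,1.639]$ unstable.

## V. Conclusion and Further Questions

In the band and parameter range of Corollary 4, we reach the following conclusions.

- Under weak damping, the worst-case unstable measure grows linearly with the number of nodes, and as the square root of the number of forced edges, until it reaches order one.
- The worst-case cost of uneven weak damping is a factor of order $\sqrt\kappa$.
- Our extremal damping commutes with $L$, so non-commuting damping raises the worst case by at most a constant factor.

With damping, we have not treated forcing frequencies at or below the natural frequencies. There, more than two harmonics in (4) can resonate at once. Our examples also use unequal edge weights and a growing number of neighbors per node. We do not know whether unweighted graphs of bounded degree attain (6) throughout the same range.

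## Appendix

### A. Proof of Theorem 1

The constant mode decouples and has multiplier $1$, so we work on its orthogonal complement. With $\tau=2\pi/\omega$ and $s=t/\tau$, the equation is
$$x''+\tau^2K(s)x=0,\qquad K(s)=L+\epsilon P\cos2\pi s\succ0.$$
Write $\langle\cdot\rangle$ for the average over $s\in[0,1]$.

*Two harmonic functions.* Let $\operatorname{Im}\tau>0$. A multiplier of modulus one would give $\langle|x'|^2\rangle=\tau^2\langle x^*Kx\rangle$, which is impossible. Since $K$ is symmetric, multipliers occur in pairs $z,1/z$. Exactly $n-1$ of them, $z_1,\dots,z_{n-1}$, therefore lie inside the unit disk. Their symmetric functions are analytic in $\tau$, so
$$\ell(\tau)=-\sum_l\log|z_l|,\qquad h(\tau)=\operatorname{Re}\sum_{l,m}\frac{1+z_lz_m}{1-z_lz_m}$$
are positive harmonic functions.

The function $\ell$ extends continuously to an even function on the real axis. For $\tau>0$ it is positive exactly on $\mathcal T=\{2\pi/\omega:\omega\in U\}$.

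At a point of $\pm\mathcal T$ there is a multiplier $z$ with $|z|<1$, and $\bar z$ is also a multiplier. Both are limits of the $z_l$. Every term of $h$ is positive, so keeping the term that tends to the pair $(z,\bar z)$ gives
$$\liminf_{y\downarrow0}h(\tau+jy)\ge\frac{1+|z|^2}{1-|z|^2}\ge\frac1{\log(1/|z|)}\ge\frac1{\ell(\tau)}. \tag{9}$$

*Expansion at $\tau=0$.* Put $F_1=\epsilon P\sin(2\pi s)/(2\pi)$ and $F_2=-\epsilon P\cos(2\pi s)/(4\pi^2)$. The standard averaging substitution
$$x=(I-\tau^2F_2)\xi,\qquad x'/\tau=(I+\tau^2F_2)\eta-\tau F_1x$$
is periodic in $s$. Up to coefficients of order $\tau^4$, it gives
$$\xi'=\tau\eta+2\tau^3F_2\eta,\qquad \eta'=-\tau L\xi+\tau^3(LF_2+F_2L-F_1^2)\xi .$$
Since $\langle F_2\rangle=0$, the logarithm of the monodromy matrix in these variables is
$$\tau\begin{bmatrix}0&I\\-L-\tau^2\epsilon^2P^2/(8\pi^2)&0\end{bmatrix}+O(\tau^4).$$
For $\tau=jy$ with $y\downarrow0$, the displayed matrix has an eigenbasis of bounded condition number. Hence $z_l=\exp(-y\tilde\Omega_l+O(y^4))$, where the $\tilde\Omega_l^2$ are the eigenvalues of $L-y^2\epsilon^2P^2/(8\pi^2)$. As $P^2\preceq L$,
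$$\Omega_l^2\big(1-y^2\epsilon^2/(8\pi^2)\big)\le\tilde\Omega_l^2\le\Omega_l^2 .$$

Let $b_0=\sum_{l,m}2/\omega_{lm}\le n^2/\Omega_1$. Using $\coth(u/2)=2/u+u/6+O(u^3)$, we obtain $\ell(jy)/y\to\operatorname{tr}L^{1/2}$, $yh(jy)\to b_0$, and
$$\limsup_{y\downarrow0}\frac{h(jy)-b_0/y}{y}\le\frac{n\operatorname{tr}L^{1/2}}3+\frac{\epsilon^2b_0}{16\pi^2}\le\mathcal N:=\frac{n^2}3\Big(1+\frac{\epsilon^2}{\Omega_1}\Big).$$

*The reciprocal growth rate.* The Herglotz representation gives
$$h(jy)=c_hy+\frac y\pi\int_{\mathbb R}\frac{d\vartheta(\tau)}{\tau^2+y^2},$$
with $c_h\ge0$ and a positive measure $\vartheta$. The atom of $\vartheta$ at $0$ contributes exactly $b_0/y$. By Fatou's theorem, the absolutely continuous part of $\vartheta$ has the boundary value of $h$ as its density. Subtracting the atom, letting $y\downarrow0$ and using (9) gives
$$\frac2\pi\int_{\mathcal T}\frac{d\tau}{\ell(\tau)\,\tau^2}\le\mathcal N. \tag{10}$$

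*The growth rate.* The same representation for $\ell$ gives
$$\frac2\pi\int_0^\infty\frac{\ell(\tau)}{\tau^2}\,d\tau=\operatorname{tr}L^{1/2}-\lim_{y\to\infty}\frac{\ell(jy)}y .$$
To bound the limit, consider the real solutions of $x''=y^2Kx$ that decay as $s\to-\infty$. Any two of them satisfy
$$x(s)^T\tilde x'(s)=\int_{-\infty}^s\big(x'^T\tilde x'+y^2x^TK\tilde x\big).$$
They therefore obey $x'=yY(s)x$ with $Y$ periodic, symmetric and positive definite, and $Y'=y(K-Y^2)$. Liouville's formula gives $\ell(jy)=y\langle\operatorname{tr}Y\rangle$.

Averaging $(\log\det Y)'$ gives $\langle\operatorname{tr}Y\rangle=\langle\operatorname{tr}Y^{-1}K\rangle$. Expanding $\|Y^{1/2}-Y^{-1/2}K^{1/2}\|_F^2\ge0$ then yields $\ell(jy)/y\ge\langle\operatorname{tr}K^{1/2}\rangle$.

Next, the identity $\int_0^\infty\log\frac{a^2+t^2}{b^2+t^2}\,dt=\pi(a-b)$ for $a,b>0$ gives
$$\operatorname{tr}L^{1/2}-\langle\operatorname{tr}K^{1/2}\rangle=-\frac1\pi\int_0^\infty\big\langle\log\det(I+\epsilon Z_t\cos2\pi s)\big\rangle\,dt,$$
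where $Z_t=(L+t^2)^{-1/2}P(L+t^2)^{-1/2}$. This matrix has rank at most $M$, and $0\preceq Z_t\preceq(1+t^2)^{-1}I$ by (2). Since $-\log(1+u)\le-u+u^2$ for $|u|\le1/2$, we obtain
$$\frac2\pi\int_0^\infty\frac{\ell(\tau)}{\tau^2}\,d\tau\le\frac{\epsilon^2M}{2\pi}\int_0^\infty\frac{dt}{(1+t^2)^2}=\frac{\epsilon^2M}8. \tag{11}$$

By (10), (11) and the Cauchy–Schwarz inequality,
$$|U|=2\pi\int_{\mathcal T}\frac{d\tau}{\tau^2}\le\pi^2\sqrt{\mathcal N\epsilon^2M/8}.$$
Since $\pi^2/\sqrt{24}<2.1$, the theorem follows. ∎

### B. Resolvent Estimates for Two Harmonics

For a real symmetric $H\succ0$ and real $a,b$, define
$$G(a)=(L-a+jH)^{-1},\qquad R(a,b)=\begin{bmatrix}L-a+jH&Q\\Q&L-b+jH\end{bmatrix}^{-1}.$$
The first estimate below is a form of spectral averaging. The second rests on the weak-$L^1$ bound for dissipative resolvents [9, Eq. (1.14)]. We prove the case we need by a determinant argument in the spirit of [10].

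**Lemma 5.** *The blocks of $R$ satisfy the following.*

(i) $\displaystyle\iint_{\mathbb R^2}\|H^{1/2}R_{12}H^{1/2}\|_F^2\,da\,db\le\pi^2\|Q\|_F^2$.

(ii) *If $H=yI$ and $t>0$, the set of $(a,b)$ where $y\|R_{11}-G(a)\|\ge t$ has area at most $2\pi^2\|Q\|_F^2/(t\log2)$.*

*Proof.* Suppose $\operatorname{Im}A\succeq H$, and let $g=(A-a)^{-1}$. Then
$$-\operatorname{Im}g=g^*(\operatorname{Im}A)g=g(\operatorname{Im}A)g^*.$$
The eigenvalues of $A$ lie in the upper half-plane, so contour integration gives $\int(-\operatorname{Im}g)\,da=\pi I$. Hence
$$\int g^*Hg\,da\preceq\pi I,\qquad\int gHg^*\,da\preceq\pi I. \tag{12}$$

Put $A_b=L+jH-QG(b)Q$, so that $\operatorname{Im}A_b\succeq H$. Block inversion gives
$$R_{11}=(A_b-a)^{-1},\qquad R_{12}=-R_{11}QG(b),$$
$$R_{11}-G(a)=G(a)Q(A_a-b)^{-1}QG(a).$$
Applying (12) first in $a$ and then in $b$ bounds the integral in (i) by
$$\pi\int\|QG(b)H^{1/2}\|_F^2\,db\le\pi^2\|Q\|_F^2 .$$

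For (ii), fix $a$ and put
$$Z=(y/t)^{1/2}Q\,\big(G(a)^*G(a)\big)^{1/2},\qquad F(b)=Z^*(A_a-b)^{-1}Z.$$
Since $G(a)$ is normal, the condition in (ii) says that $\|F(b)\|\ge1$.

As $\operatorname{Im}F\preceq0$, we have $(I+jF)^*(I+jF)\succeq I+F^*F$. Thus $\log|\det(I+jF)|$ is nonnegative, and it is at least $\frac12\log2$ where $\|F\|\ge1$. Moreover,
$$\det(I+jF)=\frac{\det(A_a+jZZ^*-b)}{\det(A_a-b)},$$
and both polynomials in $b$ have all their zeros in the upper half-plane. For two such points $z,z'$,
$$\lim_{T\to\infty}\int_{-T}^T\log\Big|\frac{b-z'}{b-z}\Big|\,db=\pi\operatorname{Im}(z'-z).$$
Summing over the zeros gives $\int\log|\det(I+jF)|\,db=\pi\|Z\|_F^2$. So $\{b:\|F\|\ge1\}$ has length at most $2\pi\|Z\|_F^2/\log2$. Finally, (12) gives $\int\|Z\|_F^2\,da\le\pi\|Q\|_F^2/t$. ∎

### C. Proof of Theorem 2

Constants here depend only on $\beta$. Put $q=\epsilon\sqrt M$, so that $\epsilon\le q$ and $\|Q\|_F\le q$. We may assume that $\kappa q^2$ is below any fixed constant. Otherwise every term of the minimum in (6) is bounded below, because $1/\zeta\ge\kappa$, and the second assertion is vacuous for large $C$.

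For each $\omega\in U\cap[\beta,3]$, choose a Floquet solution with $\gamma>0$. Put $\rho=2\gamma+\zeta\le3/2$, so that $\rho I\preceq B\preceq\kappa\rho I$. Put $c_1=(\beta-1)/2$.

*1) Reduction to two harmonics.* If $|\nu_k|\ge1+c_1$, the Hermitian part of the first matrix in (4) is at most $(1+\epsilon-\nu_k^2)I\preceq-c\nu_k^2I$. Multiply (4) by $x_k^*$, sum over $k\ge1$, and take real parts:
$$c\sum_{k\ge1}\nu_k^2|x_k|^2\le\epsilon\sum_{k\ge1}|x_k|^2+\tfrac\epsilon2|x_1||Px_0|.$$
This and its conjugate give
$$\sum_{k\ge1}\nu_k^2|x_k|^2\le C\epsilon^2|Px_0|^2,\qquad\sum_{k\le-2}\nu_k^2|x_k|^2\le C\epsilon^2|Px_{-1}|^2. \tag{13}$$

We claim that $\lambda,\mu\ge c_1$. If $\lambda<c_1$, then $\mu>1+c_1$, and the same argument gives $\sum_{k\ne0}\nu_k^2|x_k|^2\le C\epsilon^2|Px_0|^2$. In particular $x_0\ne0$. The real part of (4) at $k=0$, multiplied by $x_0^*$, yields
$$x_0^*Lx_0+(\gamma^2-\lambda^2)|x_0|^2\le C\epsilon^2|Px_0|^2\le\tfrac12x_0^*Lx_0 .$$
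Thus $\lambda\ge\gamma>0$ and $|Px_0|^2\le2\lambda^2|x_0|^2$. Now (5) gives $\lambda\rho\le C\kappa\rho\,\epsilon^2\lambda^2$, which is impossible for small $\kappa\epsilon^2$. Conjugation proves the claim for $\mu$.

Write $u=x_0$ and $v=x_{-1}$. By (5), (13) and the claim,
$$|u|\le C\sqrt\kappa\,|v|,\qquad|v|\le C\sqrt\kappa\,|u|, \tag{14}$$
and both vectors are nonzero. For any $H,a,b$, equations (4) at $k=0,-1$ give
$$u=R_{11}f_1+R_{12}f_2, \tag{15}$$
where
$$f_1=\big[j(H-\lambda B)+\lambda^2-a-\gamma(\gamma+D)\big]u-Qx_1,$$
$$f_2=\big[j(H+\mu B)+\mu^2-b-\gamma(\gamma+D)\big]v-Qx_{-2}.$$
By (13), $|Qx_1|\le C\epsilon^2|u|$ and $|Qx_{-2}|\le C\epsilon^2|v|$.

*2) From area to length.* Let $0<y\le3$. Suppose that, for each $\omega$ in a set $U'$, a measurable set $\mathcal E\subset\mathbb R^2$ contains all points within $cy$ of $(\lambda^2,\mu^2)$. Then, in outer measure,
$$|U'|\le C\operatorname{area}(\mathcal E)/y. \tag{16}$$
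Indeed, where $\lambda',\omega-\lambda'\ge c_1/2$, the map $(\omega,\lambda')\mapsto(\lambda'^2,(\omega-\lambda')^2)$ is injective, with Jacobian of modulus at least $c_1^2$. Each $\omega\in U'$ contributes to the preimage of $\mathcal E$ an interval of $\lambda'$ whose length is at least a constant times $y$. Fubini's theorem gives (16).

Now fix a threshold $\rho_0$ with $C_1q^2\le\rho_0\le1/\kappa$, where $C_1$ is a large constant.

*3) The case $\rho\ge\rho_0$.* Choose $y\in\{\rho_0,2\rho_0,4\rho_0,\dots\}$ with $\rho\le y<2\rho$, and set $H=3(yI+D)$. Then $3B\preceq H\preceq9B$, so
$$\tfrac{c_1}9H\preceq\lambda B\preceq H,\qquad\mu B\preceq H,\qquad 0\preceq\gamma(\gamma+D)\preceq\epsilon H.$$
By conjugation we may assume $|H^{1/2}u|\ge|H^{1/2}v|$. Let $(a,b)$ be within $cy$ of $(\lambda^2,\mu^2)$. Since $H\succeq3yI$, and $c$, $\epsilon$ and $\epsilon^2/y$ can all be taken small,
$$|H^{-1/2}f_1|\le(1-c_1/18)|H^{1/2}u|,\qquad|H^{-1/2}f_2|\le3|H^{1/2}u|.$$
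Also $\|H^{1/2}R_{11}H^{1/2}\|\le1$, because $\operatorname{Im}A_b\succeq H$. Hence (15) forces
$$\|H^{1/2}R_{12}H^{1/2}\|\ge c_1/54.$$

The matrix $H$ depends on the solution only through $y$. By Lemma 5(i) and (16), the frequencies with a given $y$ have measure at most $Cq^2/y$. Summing over $y$ gives $Cq^2/\rho_0$.

*4) The case $\rho<\rho_0$.* Set $y=\kappa\rho_0$ and $H=yI$. Then $\|B\|\le y$ and $\epsilon^2\le y$. For $(a,b)$ within $y$ of $(\lambda^2,\mu^2)$, we obtain, using (14),
$$|f_1|\le C_2y|u|,\qquad|f_2|\le C_2y\sqrt\kappa\,|u|.$$

Suppose that $\lambda^2$ is farther than $(2C_2+1)y$ from the spectrum of $L$. Then $|G(a)f_1|\le|u|/2$, and (15) forces
$$y\|R_{11}-G(a)\|+y\sqrt\kappa\,\|R_{12}\|\ge\frac1{2C_2}.$$
By the two parts of Lemma 5, this inequality holds on a set of area at most $C\kappa q^2$. By (16), these frequencies have measure at most $C\kappa q^2/y=Cq^2/\rho_0$. Conjugation handles the frequencies for which $\mu^2$ is that far from the spectrum.

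For every remaining frequency, both $\lambda^2$ and $\mu^2$ are within $Cy$ of eigenvalues of $L$. Since $\lambda,\mu\ge c_1$, the sum $\omega=\lambda+\mu$ is within $Cy$ of some $\omega_{lm}$. Together with part 3, this proves the second assertion of the theorem.

*5) Choice of threshold.* There are at most $n^2$ sums $\omega_{lm}$, so
$$|U\cap[\beta,3]|\le C\big(q^2/\rho_0+n^2\kappa\rho_0\big).$$
The choice $\rho_0=q/(n\sqrt\kappa)$ gives the middle term of (6). If $\zeta>0$, the choice $\rho_0=\zeta$ makes part 4 empty and gives the last term.

Both choices satisfy $\kappa\rho_0\le1$. If one of them violates $\rho_0\ge C_1q^2$, the corresponding term of (6) exceeds $1/C_1$, and that bound is trivial. ∎

### D. Proof of Theorem 3

We work with odd vectors. Below, $o(1)$ tends to zero as $d\to\infty$, uniformly in the other parameters. Put $g=\epsilon w\sqrt M/d$. The hypotheses give
$$\frac{\sigma}{16d^2}\le\sqrt\kappa\,g=\frac{w\sigma}{4d^2}\le\frac{6}{d^2},\qquad\kappa\zeta\le c_0\sqrt\kappa\,g. \tag{17}$$
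Fix $l,m$ and put $\delta=\omega-\alpha_l-\alpha'_m$. We show that $\omega\in U$ in each of two cases:

- Case I: $\kappa\le10^4$ and $|\delta|\le g/4$.
- Case II: $\kappa>10^4$ and $\sqrt\kappa\,g/20\le\delta\le\sqrt\kappa\,g/10$.

*1) Elimination of the other modes.* Write $\lambda-j\gamma=\alpha_l+z$, with $z$ complex and $|z|\le\sqrt\kappa\,g$. In the Walsh basis, (4) reads $(\Delta(z)+V)x=0$. Here $V$ couples neighboring harmonics through $Q$, and $\Delta$ is diagonal. For harmonic $k$ of a mode with frequency $\Omega$ and damping $\zeta'$, the entry of $\Delta$ is
$$\Omega^2-(\alpha_l+z+k\omega)^2+j\zeta'(\alpha_l+z+k\omega).$$

By (17), the quantities $z$, $\delta$ and $\kappa\zeta$ are $O(d^{-2})$. By (7), the coordinates then fall into three groups.

- The two *resonant* coordinates are $(0,\mathbf u_l)$ and $(-1,\mathbf u'_m)$.
- The *near* coordinates are the other $(0,\mathbf u_{l'})$ and $(-1,\mathbf u'_{m'})$. There $|\Delta|\ge c|l-l'|/d$ and $|\Delta|\ge c|m-m'|/d$, respectively.
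- At all remaining coordinates, $|\Delta|\ge c(1+k^2)$.

Let $W=|\Delta|^{-1/2}$ on the nonresonant coordinates, and $W=0$ on the resonant ones. Then $(1+k^2)W^2\le Cd$, and the sum of $W^2$ over the near coordinates is at most $Cd\log d$.

By (8), the entries of $V$ among resonant and near coordinates have modulus at most $g/2$, and each column of $V$ has squared norm $g^2d$. Also $\|V\|\le2\epsilon w\le2gd$. Use the Frobenius norm on the near–near block and the operator norm on the other blocks. For a resonant unit vector $e$, this gives
$$\|WVW\|\le C(gd\log d+gd^{3/2})=o(1),\qquad|WVe|^2\le Cg^2d\log d=o(g).$$

On the nonresonant coordinates $W\Delta W$ is unitary. The nonresonant block of $\Delta+V$ therefore has the inverse $W(W\Delta W+WVW)^{-1}W$. This inverse is analytic in $z$, because the block is. The Schur complement on the resonant coordinates is
$$\mathcal A(z)=\begin{bmatrix}-2\alpha_lz+e_1&\pm g/2+o(g)\\ \pm g/2+o(g)&2\alpha'_m(z-\delta)+e_2\end{bmatrix},\qquad|e_i|\le(c_0+o(1))\sqrt\kappa\,g,$$
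where the two signs agree.

A null vector $\mathbf p=(p_1,p_2)$ of $\mathcal A(z)$ extends to a solution of (4), and hence to a Floquet solution. Its nonresonant part $\tilde x$ satisfies
$$\sum_k(1+k^2)|\tilde x_k|^2\le Cg^2d^2\log d\;|\mathbf p|^2=o(1)\,|\mathbf p|^2/\kappa. \tag{18}$$
With $g_1=g/(4\sqrt{\alpha_l\alpha'_m})\in[0.3g,0.31g]$, we also have
$$-\frac{\det\mathcal A(z)}{4\alpha_l\alpha'_m}=z(z-\delta)+g_1^2+O\big((c_0+o(1))\kappa g^2\big). \tag{19}$$
From now on $c_0$ is sufficiently small and $d$ is sufficiently large.

*2) Case I.* The quadratic in (19) has the root $z_0=\delta/2-j(g_1^2-\delta^2/4)^{1/2}$, with $|z_0|=g_1$ and $\operatorname{Im}z_0\le-g/4$. On the circle $|z-z_0|=g/8$ the quadratic has modulus at least $3g^2/64$. This exceeds the error in (19), since $\kappa\le10^4$. By Rouché's theorem, $\det\mathcal A$ has a zero inside the circle. There $\gamma=-\operatorname{Im}z>0$.

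*3) Case II.* On the circle $|z|=\delta/10$ we have $|z(z-\delta)|\ge0.09\delta^2$. Since $\delta^2\ge\kappa g^2/400$ and $\kappa>10^4$, this dominates the other terms of (19). Rouché's theorem gives a zero with $|z|<\delta/10$.

At that zero, the lower right entry of $\mathcal A$ has modulus between $1.4\delta$ and $1.9\delta$. We can therefore normalize $p_1=1$, and the second row gives $g/(4\delta)\le|p_2|\le g/(2\delta)$. Hence
$$6\le\kappa|p_2|^2\le100 .$$

The mode $\mathbf u_l$ has damping $\zeta$, and $\mathbf u'_m$ has damping $\kappa\zeta$. The balance relation (5) holds for either sign of $\gamma$. Together with (18), it gives
$$2\gamma\big(\lambda-\mu|p_2|^2+o(1)\big)=\zeta\big(\mu\kappa|p_2|^2-\lambda+o(1)\big).$$
Both $\lambda$ and $\mu$ lie in $[0.79,0.86]$, so both brackets are positive. Since $\zeta>0$, we conclude that $\gamma>0$.

*4) Counting.* By (7),
$$\alpha_l+\alpha'_m=1.63+\frac{l+m+2m/d}{100d}.$$
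Take $0\le m<d/2$ and $d/2\le l+m<d$. These sums form an arithmetic progression of $d^2/4$ points in $[1.635,1.64)$, starting at $1.635$, with spacing $1/(50d^2)$.

Cases I and II attach to every point a translate of one closed interval of unstable frequencies, at distance $O(d^{-2})$ from the point. By (17), the length of this interval is at least
$$\frac{\sqrt\kappa\,g}{200}\ge\frac{\sigma}{3200d^2}.$$
For $\sigma\le64$ the right side does not exceed the spacing, so the union has measure at least $\sigma/12800$. For $\sigma=64$ consecutive intervals meet, and their union contains $[1.636,1.639]$. ∎
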